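\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\sign}{sign}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\lnorm}{\mathfrak{m}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=\textup{(\roman*)}}

\title{Nonlinearly preconditioned gradient flows under periodic forcing:\\
contraction, multiplicity and chaos}
\author{Claude}
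\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a strongly convex cost, a nonlinearly preconditioned gradient flow forgets its initial state. We determine how far this property extends to periodically perturbed gradients. The cost and the reference function are assumed strongly convex and $\cC^2$, and the latter is even and essentially smooth, with bounded or full domain. We prove a dichotomy: either all forced flows are nonexpansive in one fixed norm, or some periodic input has several periodic responses, one of them unstable. Isotropic reference functions with bounded domain model smooth clipping and normalization. For these, in dimension $n\ge2$, the first alternative holds only for quadratic costs. For every other cost, one periodic input produces a horseshoe, and others produce stable subharmonics of any prescribed order. We also obtain sharp thresholds for $n\ge2$ in terms of Hessian condition numbers: $(\sqrt{\kappa_f}-1)(\sqrt{\kappa_\phi}-1)=2$ for isotropic reference functions, and $\kappa_f=(\sqrt n+1)/(\sqrt n-1)$ for smooth componentwise clipping. The amplitude and period of the inputs are unrestricted.
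\end{abstract}

\section{Introduction}
The gradient flow of a strongly convex cost $f$ forgets its initial state, and it continues to do so when the gradient is perturbed. Indeed, any two solutions of
\begin{equation}\label{eq:classical}
  \dot x(t)=-\nabla f(x(t))+g(t)
\end{equation}
approach each other exponentially fast. A periodic input $g$ therefore has a single periodic response, which attracts all solutions. This property is known as \emph{entrainment}. The input may be a disturbance, or it may describe the time-varying cost $f-\langle g(t),\cdot\rangle$.

Nonlinear preconditioning \cite{maddison,laude} passes the gradient through the map $\nabla\phi^*$, where $\phi^*$ is the conjugate of a convex \emph{reference function} $\phi$. Reference functions with bounded domain give smooth forms of clipping and normalization, such as $\nabla\phi^*(y)=y/(\|y\|+\varepsilon)$. The counterpart of \eqref{eq:classical} is
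\begin{equation}\label{eq:flow}
  \dot x(t)=-\nabla\phi^*\bigl(\nabla f(x(t))-g(t)\bigr),
\end{equation}
which for even $\phi$ is the doubly nonlinear equation $\partial\phi(\dot x)+\nabla f(x)\ni g$.

Oikonomidis, Bodard, Quan and Patrinos \cite{source} point out the connection with doubly nonlinear equations and analyze the case $g=0$. For convex costs they prove that $\phi^*(\nabla f(x(t)))=O(1/t)$, and that the distance to a minimizer decreases if $\phi$ is isotropic. They also obtain exponential rates under a gradient dominance condition. Applied to a tilted strongly convex cost, their results show that every \emph{constant} input has a globally attracting response. Here we ask for which pairs $(f,\phi)$ this extends to periodic inputs. For the preconditioner $y/(\|y\|+\varepsilon)$ in dimension at least two, it extends to no strongly convex $\cC^2$ cost other than the quadratics.

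Existence of periodic solutions of doubly nonlinear equations is known even in Banach spaces \cite{akagi,koike}. Contraction is the standard sufficient condition for entrainment \cite{lohmiller,russo}. The closest negative results that we know are of two kinds. Duvall and Sontag \cite{duvall} construct globally exponentially stable systems that do not entrain. Ohta and Sturm \cite{ohtasturm} show that unforced gradient flows of convex functions on normed spaces can fail to be contractive in the given norm; see also \cite{ohta}. These works exhibit particular systems, whereas we give a criterion for each given pair $(f,\phi)$ and describe the dynamics that its failure forces.

The criterion involves a switched linear system and its Lyapunov norm, in the spirit of \cite{molchanov} and of the analysis of incremental stability of Lur'e systems in \cite{fromion}. The sufficiency of our isotropic threshold is the classical condition for positivity of a symmetrized product of positive definite matrices \cite{strang,nicholson}. Our contribution lies in the converse statements.

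\subsection{Contribution}
Under Assumption~\ref{ass:main} below, we prove the following.
\begin{itemize}
\item Either \eqref{eq:flow} is nonexpansive in a single norm for all inputs, or some periodic input has at least two periodic responses, one of them unstable (Theorem~\ref{thm:dichotomy}). Thus entrainment, however it is certified, implies nonexpansiveness in a norm that depends on neither the state nor the input.
\item Let $n\ge2$ and let $\phi$ be isotropic with bounded domain. Then the flow entrains if and only if $f$ is quadratic. Every other cost admits a chaotic input, as well as inputs with stable subharmonic responses of any order (Theorem~\ref{thm:iso}).
\item For $n\ge2$ we find the sharp conditioning thresholds for isotropic reference functions (Theorem~\ref{thm:iso}) and for smooth componentwise clipping (Corollary~\ref{cor:sep}). Below them the flow entrains for every cost, and above them it fails to entrain for every isotropic cost.
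\end{itemize}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and the spectral norm, and $D\Phi$ for the Jacobian of a map $\Phi$. Convergence \emph{in $\cC^1$} means locally uniform convergence of maps and Jacobians. A function is \emph{isotropic} if it depends only on $\|x\|$, and \emph{quadratic} if its Hessian is constant.

The logarithmic norm associated with a norm $|\cdot|$ is $\lnorm(M)=\lim_{s\downarrow0}(|I+sM|-1)/s$. It is convex in $M$, it bounds the growth rate of $|z|$ along $\dot z=M(t)z$, and $\lnorm(M)\le0$ if and only if $|e^{tM}|\le1$ for all $t\ge0$. The product of the two largest singular values of $M$ is denoted by $\|{\wedge^2M}\|$. It is submultiplicative and bounds the modulus of the product of any two eigenvalues.

Inputs are bounded and piecewise continuous. The \emph{period map} of a $T$-periodic input is $x(0)\mapsto x(T)$. We say that \eqref{eq:flow} \emph{entrains} if for every $T>0$ and every $T$-periodic input there is a $T$-periodic solution to which all solutions converge. The \emph{multipliers} of an $m$-periodic point $z$ of a map $H$ are the eigenvalues of $D(H^m)(z)$.

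\section{Entrainment guarantees}\label{sec:positive}
This section collects the positive results whose limits we determine later. We work in the following setting.

\begin{assumption}\label{ass:main}\leavevmode
\begin{enumerate}
\item $f\in\cC^2(\bR^n)$ is strongly convex.
\item $\phi:\bR^n\to\bR\cup\{\infty\}$ is proper, lower semicontinuous, even, essentially smooth and $\mu_\phi$-strongly convex, with $\phi(0)=0$ and $\phi\in\cC^2(\intr\dom\phi)$.
\item $\dom\phi$ is either bounded or equal to $\bR^n$.
\end{enumerate}
\end{assumption}

Item (ii) is the hypothesis on $\phi$ in \cite{source} together with $\cC^2$ regularity. Item (iii) is automatic if $\phi$ is isotropic or of the form $\sum_ih(x_i)$. By Legendre duality \cite[Sec.~26]{rockafellar}, $\phi^*\in\cC^2(\bR^n)$ is even, $0\prec\nabla^2\phi^*\preceq\mu_\phi^{-1}I$, and $\nabla\phi^*$ maps $\bR^n$ onto $\intr\dom\phi\ni0$. Moreover, $\phi^*-\langle v,\cdot\rangle$ is level-bounded for every $v\in\intr\dom\phi$. We define
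\begin{gather*}
 V_c(x)=\nabla\phi^*(c-\nabla f(x)),\qquad
 \cA=\{\nabla^2\phi^*(y)\nabla^2f(x)\mid x,y\in\bR^n\},\\
 \cS=\{e^{-t_kA_k}\cdots e^{-t_1A_1}\mid k\ge1,\ t_j\ge0,\ A_j\in\cA\}.
\end{gather*}
Then \eqref{eq:flow} reads $\dot x=V_{g(t)}(x)$. Convexity of $\phi^*$ gives
\begin{equation}\label{eq:dissip}
 \langle\nabla f(x),V_c(x)\rangle\le\phi^*(c)-\phi^*(c-\nabla f(x)).
\end{equation}
For $c$ in a bounded set, the right-hand side is negative once $f(x)$ is large. Hence solutions exist for all $t\ge0$, and every sufficiently large sublevel set of $f$ is mapped into its interior at positive times. The same holds for averages of the fields $V_c$ over a bounded set of values $c$.

\begin{proposition}\label{prop:contr}
Let Assumption~\ref{ass:main} hold and fix a norm. If $\lnorm(-A)\le0$ for all $A\in\cA$, then $\cS$ is bounded, and the distance between two solutions of \eqref{eq:flow} with the same input is nonincreasing. If $\lnorm(-A)<0$ for all $A\in\cA$, then \eqref{eq:flow} entrains.
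\end{proposition}
\begin{proof}
Each factor $e^{-tA}$ is nonexpansive, so $\cS$ is bounded. The difference $z$ of two solutions satisfies $\dot z=-\bar P(t)\bar Q(t)z$, where $\bar P$ and $\bar Q$ are averages of $\nabla^2\phi^*$ and $\nabla^2f$ over segments. Thus $\bar P\bar Q$ is an average of elements of $\cA$, and convexity of $\lnorm$ proves the first statement. For a fixed input and solutions in a fixed invariant sublevel set, these elements range over a compact subset of $\cA$. Under strict inequality the period map is therefore a strict contraction of every large sublevel set, and Banach's fixed point theorem applies.
\end{proof}

For a function $F$ with positive definite Hessians, let $\kappa_F\in[1,\infty]$ be the supremum of their condition numbers, and put
\[
 \theta_F=\arcsin\frac{\kappa_F-1}{\kappa_F+1}\in[0,\pi/2].
\]
By the Kantorovich inequality, $\theta_F$ is the supremum of the angles between $z$ and $\nabla^2F(x)z$. Note that $\theta_\phi=\theta_{\phi^*}$. For finite condition numbers, the identity $\sqrt{\kappa_F}=\tan(\pi/4+\theta_F/2)$ shows that $\theta_f+\theta_\phi-\pi/2$ has the sign of $(\sqrt{\kappa_f}-1)(\sqrt{\kappa_\phi}-1)-2$.

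The set of Hessians of an isotropic $F$ is invariant under orthogonal conjugation, and by continuity every angle below $\theta_F$ is attained. This gives the following turning property.
\begin{itemize}
\item[(T)] If $F$ is isotropic, $z,z'$ are orthonormal and $0\le\vartheta<\theta_F$, then some Hessian of $F$ maps $z$ to a positive multiple of $z\cos\vartheta+z'\sin\vartheta$.
\end{itemize}

\begin{corollary}\label{cor:suff}
Under Assumption~\ref{ass:main}, $\cS$ is bounded and \eqref{eq:flow} entrains in each of the following cases:
\begin{enumerate}
\item $f$ or $\phi^*$ is quadratic;
\item $\theta_f+\theta_\phi<\pi/2$;
\item $\phi(x)=\sum_ih(x_i)$ and $\sin\theta_f<1/\sqrt n$.
\end{enumerate}
With equality in \textup{(ii)} or \textup{(iii)}, $\cS$ is still bounded.
\end{corollary}
\begin{proof}
Write $A=PQ$ with $P=\nabla^2\phi^*(y)$ and $Q=\nabla^2f(x)$, and apply Proposition~\ref{prop:contr}. In (i), use the norm $\langle z,Qz\rangle^{1/2}$ or $\langle z,P^{-1}z\rangle^{1/2}$, respectively. In (ii), use the Euclidean norm and $\langle z,Az\rangle\ge\cos(\theta_f+\theta_\phi)\|Pz\|\|Qz\|$. In (iii), $P$ is diagonal and $\sum_{j\ne i}|Q_{ij}|\le\sqrt{n-1}\tan\theta_f\,Q_{ii}<Q_{ii}$. So $A$ is strictly row diagonally dominant, and the maximum norm works. The equality cases give the same inequalities in nonstrict form.
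\end{proof}

\begin{remark}\label{rem:small}
Sufficiently small periodic inputs always have a globally attracting response. By \eqref{eq:dissip} they drive all solutions into a small invariant sublevel set around the minimizer $x^\star$. There $\bar P\bar Q$ is close to $\nabla^2\phi^*(0)\nabla^2f(x^\star)$, and the norm induced by $\nabla^2f(x^\star)$ is strictly contracted. The inputs constructed below therefore cannot be taken arbitrarily small.
\end{remark}

\section{Nonexpansiveness or multiple responses}
We turn to the converse of Proposition~\ref{prop:contr}. An element of $\cS$ switches instantaneously between Hessians of $f$ at distant points. A solution has to travel between these points, and might be expected to contract on the way. The key observation is that large inputs make this travel free.

Let $\cG$ be the $\cC^1$ closure of the set of maps $x(0)\mapsto x(T)$, over all $T>0$ and all piecewise constant inputs. It is closed under composition. Enlarging a control system in this way is the saturation technique of geometric control \cite{jurdjevic}.

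\begin{lemma}\label{lem:reach}
Under Assumption~\ref{ass:main}, the following hold.
\begin{enumerate}
\item Every element of $\cG$ is a $\cC^1$ limit of period maps of trigonometric polynomial inputs.
\item $\cG$ contains the forward flow of $\int V_c\,d\nu(c)$ for every compactly supported probability measure $\nu$.
\item $\cG$ contains all translations.
\item For every $S\in\cS$ there is a $\cC^1$-continuous path $(\Psi_\tau)_{\tau\in[0,1]}$ in $\cG$ with $\Psi_0=\mathrm{id}$, $\Psi_\tau(0)=0$, $D\Psi_\tau(0)\in\cS$ and $D\Psi_1(0)=S$.
\end{enumerate}
\end{lemma}
\begin{proof}
``(i), (ii)'': We use the standard relaxation argument. Let $g_k$ be uniformly bounded inputs on $[0,T]$ such that the measures $dt\otimes\delta_{g_k(t)}$ converge weakly to $dt\otimes\nu_t$. Take a convergent sequence of initial states. By \eqref{eq:dissip}, the solutions and their Jacobians with respect to the initial state are uniformly bounded and uniformly Lipschitz in time. Since $V_c(x)$ and $DV_c(x)$ are jointly continuous, every uniform limit point solves $\dot x=\int V_c(x)\,d\nu_t(c)$ and its variational equation. That system has unique solutions, so the time-$T$ maps converge in $\cC^1$. For (i), take the Fej\'er means of a piecewise constant input. For (ii), take rapidly switching piecewise constant inputs with $\nu_t=\nu$.

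``(iii)'': Fix $a\in\bR^n$. If $\dom\phi=\bR^n$, put $c=\nabla\phi(a/T)$. Then
\[
 \|TV_c(x)-a\|\le T\|\nabla f(x)\|/\mu_\phi,\qquad
 \|T\,DV_c(x)\|\le T\|\nabla^2f(x)\|/\mu_\phi .
\]
So the time-$T$ map of $V_c$ tends in $\cC^1$ to the translation by $a$ as $T\downarrow0$.

If $\dom\phi$ is bounded, write $a=Tv$ with $T>0$ and $v\in\intr\dom\phi$. Let $\psi_R$ be the convolution of $\phi^*$ with a standard mollifier of radius $R$. Since $\nabla\phi^*$ is bounded, $\psi_R-\phi^*$ is bounded for each $R$, and $\sup\|\nabla^2\psi_R\|=O(1/R)$. In particular $\psi_R-\langle v,\cdot\rangle$ is level-bounded, so $\nabla\psi_R(c_R)=v$ for some $c_R$. The field $x\mapsto\nabla\psi_R(c_R-\nabla f(x))$ is of the form in (ii), and it tends to the constant $v$ in $\cC^1$ as $R\to\infty$. Its time-$T$ map tends to the translation by $a$.

``(iv)'': For $A=\nabla^2\phi^*(y)\nabla^2f(x)$ define
\begin{equation}\label{eq:WA}
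 W_A(z)=\tfrac12\bigl(V_{\nabla f(x)+y}+V_{\nabla f(x)-y}\bigr)(x+z).
\end{equation}
Since $\phi^*$ is even, $W_A(0)=0$ and $DW_A(0)=-A$. The forward flow of $W_A$ lies in $\cG$ by (ii) and (iii). Running these flows one after another gives the path.
\end{proof}

We also need an element of $\cS$ with exactly one unstable direction. A matrix is \emph{proximal} if it has exactly one eigenvalue of maximal modulus, counted with algebraic multiplicity. We use a theorem of Gol'dsheid and Margulis \cite{goldsheid}; see also \cite[Ch.~6]{benoist}. \emph{Suppose that a subsemigroup of $\mathrm{GL}_n(\bR)$ preserves no finite union of nonzero proper subspaces. If its Zariski closure, which is a group, contains a proximal matrix, then so does the semigroup.}

\begin{lemma}\label{lem:saddle}
Let Assumption~\ref{ass:main} hold. Suppose that $\cS$ is unbounded and that $\cA$ is irreducible, i.e., has no nonzero proper common invariant subspace. Then $2\Pi\in\overline\cS$ for some rank-one projection $\Pi$.
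\end{lemma}
\begin{proof}
For invertible $L$, the substitution $x=L\tilde x$ replaces $(f,\phi,g)$ by $(f\circ L,\phi\circ L,L^\top g)$ and $\cA$ by $L^{-1}\cA L$. We may thus assume $\nabla^2\phi^*(0)=I$, so that $\cA$ contains all Hessians of $f$.

We first find a proximal element. By Corollary~\ref{cor:suff}, $f$ is not quadratic. Hence some mollification of $f$ has a nonzero third derivative $C$ at some point. Every matrix $C[u]=C[u,\cdot,\cdot]$ lies in the linear span of the Hessians of $f$. As in a device of Ejiri \cite{ejiri}, let $u$ maximize $C[u,u,u]$ on the unit sphere, with value $\lambda>0$. For unit vectors $z\perp u$, the first and second order optimality conditions read
\[
 C[u,u,z]=0,\qquad C[u,z,z]\le\lambda/2 .
\]
So $\lambda$ is the largest eigenvalue of $C[u]$ and is simple, and $e^{C[u]}$ is proximal. This matrix lies in the Zariski closure of $\cS$, a closed group whose Lie algebra contains $\cA$ and hence its span.

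Suppose that $\cS$ preserved a finite union of nonzero proper subspaces, and let $E$ be one of maximal dimension. Then $e^{-tA}E$ would take finitely many values and depend continuously on $t\ge0$, so $E$ would be invariant under every $A\in\cA$. This is excluded. By the quoted theorem, $\cS$ contains a proximal matrix. Its normalized even powers converge to a rank-one matrix $Y\in\overline{\bR_+\cS}$.

Next we adjust the scale. Let
\[
 \cI=\{Z\mid\beta Z\in\overline\cS\text{ for all }\beta>0\}.
\]
This set is closed, and it is stable under multiplication on either side by elements of $\overline{\bR_+\cS}$. By irreducibility, for any nonzero matrices $X,X'$ there is $U\in\cS$ with $XUX'\ne0$.

Fix $A\in\cA$. As a product of two positive definite matrices, it is diagonalizable with positive eigenvalues. If $a$ is the smallest one, then $e^{-t(A-aI)}\to\Pi_0\ne0$ as $t\to\infty$. Take $S_k\in\cS$ with $\|S_k\|\to\infty$ and $S_k/\|S_k\|\to Z$, and take $U,U'\in\cS$ with $Z_0=\Pi_0UZU'\Pi_0\ne0$. Given $\beta>0$, define $t_k$ by $e^{-2at_k}\|S_k\|=\beta$. Then $t_k\to\infty$ and
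\[
 e^{-t_kA}US_kU'e^{-t_kA}\to\beta Z_0 ,
\]
so $Z_0\in\cI$. Choose $U_1,U_2\in\cS$ with $Z_1=Z_0U_1Y\ne0$ and $Z_1U_2Z_1\ne0$. Then $U_2Z_1\in\cI$ has rank one and is not nilpotent. Its square lies in $\cI$ and is a positive multiple of a rank-one projection.
\end{proof}

\begin{theorem}\label{thm:dichotomy}
Under Assumption~\ref{ass:main}, exactly one of the following holds.
\begin{enumerate}
\item There is a norm in which, for every input, the distance between any two solutions of \eqref{eq:flow} is nonincreasing.
\item For some $T>0$, there is a $T$-periodic trigonometric polynomial input for which \eqref{eq:flow} has at least two $T$-periodic solutions, one of them with a real multiplier greater than $1$.
\end{enumerate}
The first case occurs if and only if $\cS$ is bounded.
\end{theorem}
\begin{proof}
The two cases clearly exclude each other. If $\cS$ is bounded, all its elements are nonexpansive for the norm
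\begin{equation}\label{eq:norm}
 |z|_\cS=\sup_{S\in\cS}\|Sz\|,
\end{equation}
and Proposition~\ref{prop:contr} gives (i). Let $\cS$ be unbounded, which requires $n\ge2$. We prove (ii) by induction on $n$, normalizing $\nabla^2\phi^*(0)=I$ as before.

Suppose that $\cA$ has a nonzero proper invariant subspace $E$. Then $E$ is invariant under every Hessian $Q$ of $f$, and hence under every Hessian $P=(PQ)Q^{-1}$ of $\phi^*$. By symmetry, so is $E^\perp$. Therefore $f$, $\phi^*$ and $\phi$ are sums of a function on $E$ and a function on $E^\perp$, and \eqref{eq:flow} splits into two independent systems satisfying Assumption~\ref{ass:main}. One of them has an unbounded semigroup. Apply the induction hypothesis to it, and keep the other at equilibrium with zero input.

If $\cA$ is irreducible, Lemma~\ref{lem:saddle} provides $S\in\cS$ with a simple real eigenvalue greater than $1$ and all other eigenvalues in the open unit disc. By Lemma~\ref{lem:reach}(iv), $S=D\Phi(0)$ for some $\Phi\in\cG$ fixing $0$. Hyperbolic fixed points persist under $\cC^1$ perturbations. So by Lemma~\ref{lem:reach}(i), the period map $H$ of some trigonometric polynomial input has a fixed point $z$ whose multipliers have the same property. In particular $\det(I-DH(z))<0$. On the other hand, $H$ maps a large sublevel set of $f$, which is compact and convex, into its interior. There $\mathrm{id}-H$ has degree $1$, so $z$ is not the only fixed point.
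\end{proof}

As a first application, the dimension-dependent condition in Corollary~\ref{cor:suff}(iii) is sharp for smooth componentwise clipping.

\begin{corollary}\label{cor:sep}
Let Assumption~\ref{ass:main} hold, $n\ge2$, and $\phi(x)=\sum_ih(x_i)$ with $\dom h$ bounded. Put $\kappa_n=(\sqrt n+1)/(\sqrt n-1)$. If $\kappa_f<\kappa_n$, then \eqref{eq:flow} entrains. If $f$ is isotropic, then case \textup{(ii)} of Theorem~\ref{thm:dichotomy} occurs if and only if $\kappa_f>\kappa_n$.
\end{corollary}
\begin{proof}
Since $\kappa_f=\kappa_n$ means $\sin\theta_f=1/\sqrt n$, Corollary~\ref{cor:suff} covers $\kappa_f\le\kappa_n$. Let $f$ be isotropic with $\kappa_f>\kappa_n$, and pick $\vartheta\in(0,\theta_f)$ with $\beta=\sqrt{n-1}\tan\vartheta>1$. As $(h^*)'$ is bounded, $\inf(h^*)''=0$. So each $e_ie_i^\top$ is a limit of positive multiples of Hessians of $\phi^*$. For every Hessian $Q$ of $f$ it follows that
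\[
 I-e_i(Qe_i)^\top/Q_{ii}=\lim_{t\to\infty}e^{-te_ie_i^\top Q}\in\overline\cS .
\]
Let $z$ have positive entries. By (T) we can choose $Q$ so that this matrix replaces $z_i$ by $\tan\vartheta\,\|z-z_ie_i\|$, which is at least $\beta\min_jz_j$. A sweep over all coordinates multiplies the smallest entry by at least $\beta$. Hence $\cS$ is unbounded.
\end{proof}

\section{Isotropic reference functions and chaos}
In this section $n\ge2$ and $\phi=h\circ\|\cdot\|$ is isotropic. This is the class with the strongest guarantees in \cite{source}. We show that entrainment can fail here in the following two ways.
\begin{itemize}
\item[(C1)] \emph{Chaos.} There are a $T$-periodic trigonometric polynomial input and disjoint compact sets $K_0,K_1$ with the following property. For every binary sequence $(\omega_j)_{j\ge0}$, some solution satisfies $x(jT)\in K_{\omega_j}$ for all $j$. If the sequence is $m$-periodic, the solution can be chosen $mT$-periodic.
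\item[(C2)] \emph{Stable subharmonics.} For every $m\ge2$, the period map of some trigonometric polynomial input has an orbit of least period $m$ whose multipliers lie in the open unit disc.
\end{itemize}
In (C2) the time shifts of the response are $m$ distinct exponentially stable solutions. The failure of entrainment is therefore visible on open sets of initial states.

Both properties require folding as well as stretching. The next lemma supplies the necessary nonlinearity.

\begin{lemma}\label{lem:span}
Let Assumption~\ref{ass:main} hold, $n\ge2$, and let $\phi^*$ be isotropic and not quadratic. For distinct points $z_1,\dots,z_m$, the vectors $(V_c(z_1),\dots,V_c(z_m))$, $c\in\bR^n$, span $\bR^{nm}$.
\end{lemma}
\begin{proof}
Otherwise $\sum_j\langle a_j,\nabla\phi^*(c-y_j)\rangle=0$ for all $c$, where the points $y_j=\nabla f(z_j)$ are distinct and the vectors $a_j$ are not all zero. Discard the indices with $a_j=0$. Taking Fourier transforms of tempered distributions shows that
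\[
 E(\xi)=\sum_j\langle a_j,\xi\rangle e^{-\mathrm i\langle y_j,\xi\rangle}
\]
vanishes on the support of the Fourier transform of $\phi^*$. The Hessian of $\phi^*$ is bounded and not constant, so $\phi^*$ is not a polynomial. The support thus contains a nonzero point, and by isotropy a sphere of some radius $\rho>0$.

Choose orthonormal $u,u'$ such that the numbers $\langle y_j,u\rangle$ are distinct and the numbers $\langle a_j,u\rangle$ are nonzero. The entire function $\zeta\mapsto E(\rho u'\cos\zeta+\rho u\sin\zeta)$, with the pairing extended bilinearly, vanishes on $\bR$ and hence everywhere. At $\zeta=\mathrm is$ with $s\to\infty$, its $j$th term has modulus comparable to $\exp(s+\rho\langle y_j,u\rangle\sinh s)$. One term dominates the sum of the others, a contradiction.
\end{proof}

The construction below imitates the unfolding of a homoclinic tangency \cite{palis}. Its degree argument is that of covering relations \cite{zgliczynski}, and its last step follows the continuation idea of Yorke and Alligood \cite{yorke}.

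\begin{proposition}\label{prop:chaos}
Let Assumption~\ref{ass:main} hold, $n\ge2$, and let $\phi$ be isotropic. Suppose that $\cS$ is unbounded and that
\begin{equation}\label{eq:rot}
 \text{for all nonzero $w\perp z$ there is $A\in\cA$ with }\langle w,Az\rangle>0 .
\end{equation}
Then \textup{(C1)} and \textup{(C2)} hold.
\end{proposition}
\begin{proof}
\emph{Step 1: a saddle.} Condition \eqref{eq:rot} makes $\cA$ irreducible. By Lemmas~\ref{lem:saddle} and~\ref{lem:reach}(iv), there is $\Phi\in\cG$ fixing $0$ such that $D\Phi(0)$ is invertible and as close to $2\Pi$ as we wish. In particular we may assume that $0$ is hyperbolic, with a single unstable eigenvalue, which is positive, and that $\|{\wedge^2D\Phi(0)}\|<1/2$.

The local stable and unstable manifolds are $\cC^1$ graphs tangent to the eigenspaces \cite[Sec.~6.2]{katok}. Choose $\cC^1$ coordinates $(b,d)\in\bR\times\bR^{n-1}$ on an open neighborhood of $0$ in which they are $\{b=0\}$ and $\{d=0\}$, respectively. Choose a norm on $\bR^{n-1}$ in which the stable block of the Jacobian is a strict contraction. By the mean value theorem there are $\Lambda>1$ and a box $N=\{|b|\le r,\ |d|\le r\}$ such that $N$ and $\Phi(N)$ lie in the chart and, on $N$,
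\begin{equation}\label{eq:saddle}
 \sign(b\circ\Phi)=\sign b,\quad |b\circ\Phi|\ge\Lambda|b|,\quad
 |d\circ\Phi|\le|d|/\Lambda,\quad \|{\wedge^2D\Phi}\|\le1/2 .
\end{equation}
Let $\gamma(s)$ be the point with coordinates $(s,0)$. Put $v=\gamma'(0)$ and $w=\nabla b(0)$, so that $\langle w,v\rangle=1$. Fix $s_0>0$ and an open neighborhood $O$ of $0$ such that, for every $z\in O$, the segment $z+[-s_0,s_0]v$ lies in $N$ and $b$ increases along it from a negative to a positive value.

\emph{Step 2: a fold.} We claim that there are $\epsilon\in(0,r)$ and $\Psi\in\cG$ such that $\Psi(\gamma([-\epsilon,\epsilon]))\subset O$ and $b\circ\Psi\circ\gamma$ has strictly alternating signs at $-\epsilon,0,\epsilon$.

Let $u$ minimize $\langle w,\cdot\rangle$ over the closure of $\{Sv/\|Sv\|\mid S\in\cS\}$. The derivative of $\langle w,e^{-tA}u\rangle/\|e^{-tA}u\|$ at $t=0$ is $-\langle w-\langle w,u\rangle u,Au\rangle$. It is nonnegative for all $A\in\cA$, so \eqref{eq:rot} gives $u=\pm w/\|w\|$. With the plus sign the set would be a single point, contradicting irreducibility. Hence $\langle w,Sv\rangle<0$ for some $S\in\cS$. Let $(\Psi_\tau)$ be the corresponding path from Lemma~\ref{lem:reach}(iv).

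For small $\epsilon$, every $\Psi_\tau$ maps $\gamma([-\epsilon,\epsilon])$ into $O$. The difference $b(\Psi_\tau(\gamma(\epsilon)))-b(\Psi_\tau(\gamma(-\epsilon)))$ is positive at $\tau=0$ and negative at $\tau=1$, so it vanishes at some $\tau_\epsilon$. Put $q_\pm=\Psi_{\tau_\epsilon}(\gamma(\pm\epsilon))$. Along a sequence $\epsilon\to0$ the parameters $\tau_\epsilon$ converge, and then $q_\pm/\epsilon\to\pm z$ for some $z\ne0$. From $b(q_+)=b(q_-)$ we get $z\perp w$. For a vector field $W$ define $\ell(W)=(\ell_-(W),\ell_+(W))$ by
\[
 \ell_\pm(W)=\langle\nabla b(q_\pm),W(q_\pm)-W(0)\rangle .
\]
The fields \eqref{eq:WA} satisfy $\ell_\pm(W_A)/\epsilon\to\mp\langle w,Az\rangle$. Applying \eqref{eq:rot} to $w$ and to $-w$, we can fix $\epsilon$ so that $q_-,0,q_+$ are distinct and $\ell_+-\ell_-$ takes both signs on these fields.

If $b(q_\pm)\ne0$, put $\tilde\Psi=\Psi_{\tau_\epsilon}$. Suppose instead that $b(q_\pm)=0$. Consider the convex cone in $\bR^2$ generated by the vectors $\ell(V_c(x+\cdot))$ with $c,x\in\bR^n$. It has points on both sides of the diagonal. It also has nonempty interior by Lemma~\ref{lem:span}, which applies because $\phi^*$ is not quadratic by Corollary~\ref{cor:suff}. Its interior therefore meets the diagonal, and contains a point $(\beta,\beta)$ with $\beta\ne0$. So $\ell(W)=(\beta,\beta)$ for a finite sum $W=\sum_j\alpha_jV_{c_j}(x_j+\cdot)$ with $\alpha_j>0$.

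Run the flows of the summands one after another, each for time $t$, and then translate the image of $0$ back to $0$. This gives an element of $\cG$ of the form $\mathrm{id}+t(W-W(0))+o(t)$. It sends $q_\pm$ to points where $b=t\beta+o(t)$. Let $\tilde\Psi$ be $\Psi_{\tau_\epsilon}$ followed by this map, with $t>0$ small.

In both cases $\tilde\Psi$ maps the arc into $O$ and fixes $0$, and $b\circ\tilde\Psi$ has the same nonzero sign at both ends of the arc. Adding a small multiple of $v$ gives the opposite sign at the midpoint, which proves the claim. Replacing $b$ by $-b$ if necessary, and $\gamma$ and $v$ accordingly, we may assume that the signs are $+,-,+$.

\emph{Step 3: stretching the fold.} Choose $\eta\in(0,r)$ so small that the box $B=\{|b|\le\epsilon,\ |d|\le\eta\}$ satisfies $\Psi(B)\subset O$, with $b\circ\Psi$ positive on its outer slices $b=\pm\epsilon$ and negative on its middle slice $b=0$. Let $\hat\Phi:N\to N$ be $\Phi$ followed by truncation of the coordinate $b$ to $[-r,r]$. For $s\in[0,s_0]$ put
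\[
 H_s=\Phi^k\circ(\Psi+sv)\in\cG,\qquad \hat H_s=\hat\Phi^k\circ(\Psi+sv):B\to N .
\]
The faces $b=\pm r$ are invariant under $\hat\Phi$. So wherever $|b\circ\hat H_s|<r$, no truncation has occurred. At such points $\hat H_s=H_s$ and $\|{\wedge^2DH_s}\|\le2^{-k}\max_B\|{\wedge^2D\Psi}\|$.

By \eqref{eq:saddle} and compactness, we can fix $k$ so large that the last bound is at most $1/8$, that $|d\circ\hat H_s|<\eta$ on $B$ for all $s$, and that
\begin{itemize}
\item $b\circ\hat H_s=r$ on the outer slices for all $s$, and on all of $B$ for $s=s_0$;
\item $b\circ\hat H_0=-r$ on the middle slice.
\end{itemize}
Let $H'_s$ be a continuous map that is sufficiently close to $H_s$ uniformly on $B$, with a tolerance independent of $s$. Set $\hat H'_s=\hat H_s+H'_s-H_s$. Then $\hat H_s'(B)$ lies in the chart, $|b\circ\hat H'_s-b\circ\hat H_s|<r-\epsilon$, and the following hold.
\begin{itemize}
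\item[(P1)] $|d\circ\hat H'_s|<\eta$ on $B$.
\item[(P2)] $b\circ\hat H'_s>\epsilon$ on the outer slices, and on all of $B$ if $s=s_0$. Also $b\circ\hat H'_0<-\epsilon$ on the middle slice.
\item[(P3)] If $\hat H'_s(z)\in B$, then no truncation occurs at $(s,z)$ or at nearby pairs in $[0,s_0]\times B$. In particular $\hat H'_s=H'_s$ there.
\end{itemize}

\emph{Step 4: proof of \textup{(C1)}.} Let $B_0=B\cap\{b\le0\}$, $B_1=B\cap\{b\ge0\}$ and $K_i=\{z\in B_i\mid\hat H'_0(z)\in B\}$. The sets $K_0,K_1$ are compact, and they are disjoint by (P2). For a binary word $\omega$ indexed by $\mathbb Z/m\mathbb Z$, consider in the coordinates $(b,d)$ the equations
\begin{equation}\label{eq:cycle}
 z_j-\hat H'_0(z_{j-1})=0,\qquad z_j\in B_{\omega_j},\quad j\in\mathbb Z/m\mathbb Z .
\end{equation}
On $B_i$, deform $\hat H'_0$ linearly into the map $(b,d)\mapsto(\lambda_ib-r,0)$, where $\lambda_0=-2r/\epsilon$ and $\lambda_1=2r/\epsilon$. Properties (P1) and (P2) persist along this homotopy, so no solution lies on the boundary of $\prod_jB_{\omega_j}$. The affine system has exactly one solution, because each inverse branch $b\mapsto(b+r)/\lambda_i$ contracts $[-\epsilon,\epsilon]$ into the corresponding half. A differentiable cyclic system of this form has Jacobian determinant $\det(I-M)$, where $M$ is the product of the Jacobians around the cycle. Hence \eqref{eq:cycle} has degree
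\begin{equation}\label{eq:degree}
 \sign\Bigl(1-\prod\nolimits_j\lambda_{\omega_j}\Bigr)\ne0 .
\end{equation}
By (P3), a solution is an $m$-periodic orbit of $H'_0$ with $z_j\in K_{\omega_j}$. Arbitrary sequences follow by compactness, using periodic extensions of their initial segments. By Lemma~\ref{lem:reach}(i) we may take for $H'_0$ the period map of a trigonometric polynomial input. This proves (C1).

\emph{Step 5: proof of \textup{(C2)}.} Fix $m\ge2$ and the word $\omega=(0,1,\dots,1)$, for which \eqref{eq:degree} equals $1$. For $H'_0=H_0$, the solutions of \eqref{eq:cycle} form a compact set of $m$-tuples of distinct points. By Lemma~\ref{lem:span} and compactness, the values of finitely many fields $V_{c_1},\dots,V_{c_J}$ span $\bR^{nm}$ at each of these tuples. For small $t\in\bR^J$, let $\Xi_t$ be the composition of their local flows for the times $t_1,\dots,t_J$, and put $H'_s=\Xi_t\circ H_s$.

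For small $t$, the left-hand side of \eqref{eq:cycle} is then a $\cC^1$ submersion in the variables $(t,z)$ at all its zeros. These zeros form a $\cC^1$ manifold of dimension $J$. Sard's theorem for its projection to $\bR^J$ yields an arbitrarily small $t$ with positive entries for which all solutions of \eqref{eq:cycle} are nondegenerate. Fix such a $t$. Then $H'_s\in\cG$, and some solution has $\det(I-M)>0$.

Call a periodic orbit of $\hat H'_s$ in $B$ a \emph{cycle}. By (P1)--(P3), every cycle lies in $\intr B$ and is an orbit of $H'_s$. Since $t$ is small, $\|{\wedge^2DH'_s}\|\le1/4$ along it. So at most one of its multipliers has modulus greater than $1/2$, and such a multiplier is real.

Suppose that for no $s$ is there a cycle of least period $m$ with all multipliers in the open unit disc. Let $\Sigma$ be the set of $s\in[0,s_0]$ for which some cycle of least period $m$ has a multiplier in $(-\infty,-1]$. The solution with $\det(I-M)>0$ shows that $0\in\Sigma$.

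The set $\Sigma$ is relatively open. Indeed, $1$ is not a multiplier of such a cycle, so the cycle persists for nearby $s$. Its dominant multiplier stays negative, and by our supposition it stays at most $-1$.

The set $\Sigma$ is also closed. A limit of such cycles gives a fixed point $z$ of $(H'_s)^m$ that lies on a cycle. The Jacobian of $(H_s')^m$ at $z$ has an eigenvalue at most $-1$, and hence no eigenvalue $1$. If $z$ had a smaller period $m'$ dividing $m$, it would persist as an $m'$-periodic point. This continuation would be the only nearby fixed point of the $m$th iterate, contradicting the least period of the approximating cycles.

Thus $s_0\in\Sigma$, although by (P2) there is no cycle at $s_0$. Therefore some $H'_s\in\cG$ has an orbit of least period $m$ with all multipliers in the open unit disc. This orbit persists under $\cC^1$ perturbations, and Lemma~\ref{lem:reach}(i) gives (C2).
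\end{proof}

\begin{theorem}\label{thm:iso}
Let Assumption~\ref{ass:main} hold, $n\ge2$, and let $\phi$ be isotropic.
\begin{enumerate}
\item Suppose that $\kappa_\phi=\infty$, which is the case whenever $\dom\phi$ is bounded. If $f$ is quadratic, then \eqref{eq:flow} entrains. For every other $f$, both \textup{(C1)} and \textup{(C2)} hold.
\item If $\theta_f+\theta_\phi<\pi/2$, then \eqref{eq:flow} entrains, and with equality it is nonexpansive. If $\theta_f+\theta_\phi>\pi/2$ and $f$ is isotropic, then both \textup{(C1)} and \textup{(C2)} hold.
\end{enumerate}
\end{theorem}
\begin{proof}
The positive statements follow from Corollary~\ref{cor:suff} and Theorem~\ref{thm:dichotomy}. For the others we verify the hypotheses of Proposition~\ref{prop:chaos}.

``(i)'': With $\sigma=(h^*)'$, the eigenvalues of $\nabla^2\phi^*$ at radius $r$ are $\sigma'(r)$ and $\sigma(r)/r$. If $\kappa_\phi<\infty$, then $\sigma(r)\ge\sigma(1)r^{1/\kappa_\phi}$ for $r\ge1$, so $\dom\phi$ is unbounded.

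Let $\kappa_\phi=\infty$. Property (T) with $\vartheta$ close to $\pi/2$ shows the following: if $w$ and $q$ are linearly independent, then $\langle Pw,q\rangle$ takes both signs as $P$ ranges over the Hessians of $\phi^*$. Let $Q$ be a Hessian of $f$. If $w\perp z$ are nonzero, then $w$ and $Qz$ are independent, because $\langle z,Qz\rangle>0$. This proves \eqref{eq:rot}.

Suppose that $\cS$ is bounded. Let $z$ be a point of differentiability of the norm \eqref{eq:norm}, with gradient $w\ne0$. Since $|e^{-tPQ}z|_\cS\le|z|_\cS$, we have $\langle Pw,Qz\rangle\ge0$ for all Hessians $P$ and $Q$. So all the vectors $Qz$ are parallel to $w$, and hence to one another. The latter holds for almost every $z$, and by continuity for all $z$. Consequently $\nabla^2f(x)=\alpha(x)\nabla^2f(0)$ for a scalar function $\alpha$. In linear coordinates with $\nabla^2f(0)=I$, the mixed derivatives of $f$ vanish, so $\alpha=\partial_{ii}f$ depends only on $x_i$, for each $i$. As $n\ge2$, $\alpha$ is constant and $f$ is quadratic.

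``(ii)'': Both angles are positive. The matrix $\nabla^2\phi^*(0)$ is a positive multiple of $I$, so (T) for $f$ gives \eqref{eq:rot}. Applying (T) to $f$ and to $\phi^*$ in opposite directions gives $P$, $Q$ and $z$ with $\langle Pz,Qz\rangle<0$. Thus $\|e^{-tPQ}z\|>\|z\|$ for small $t>0$. The semigroup $\cS$ is invariant under orthogonal conjugation. If it were bounded, the norm \eqref{eq:norm} would be a multiple of the Euclidean norm, a contradiction.
\end{proof}

\begin{remark}
Item (i) covers $\nabla\phi^*(y)=y/(\|y\|+\varepsilon)$ for every $\varepsilon>0$. By the growth estimate in its proof, it also covers $\phi=\cosh\|\cdot\|-1$, for which $\sigma=\operatorname{arcsinh}$. In these cases the cost may be arbitrarily close to $\frac12\|\cdot\|^2$. By Corollary~\ref{cor:sep}, componentwise clipping entrains for all costs whose Hessians are sufficiently close to $I$. In this respect the comparison between isotropic and separable reference functions is the reverse of what the guarantees in \cite{source} suggest.
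\end{remark}

\begin{remark}
The thresholds are also sharp for the usual class of costs with $\mu I\preceq\nabla^2f\preceq LI$, with $L/\mu$ in place of $\kappa_f$. Take $f=F\circ\|\cdot\|$ with $F'(0)=0$ and $F''=\mu$, except for a narrow smooth bump that reaches $L$ at radius $1$. This isotropic cost belongs to the class, and $\kappa_f\to L/\mu$ as the bump narrows.
\end{remark}

\begin{remark}
Step~4 needs only uniform closeness to $H_0$ on $B$, so the chaos survives discretization. Let $g$ be the $T$-periodic input chosen there and let $\delta=T/p$ with $p\in\mathbb N$. The $p$-step map of the preconditioned method $x^{k+1}=x^k-\delta\nabla\phi^*(\nabla f(x^k)-g(k\delta))$ converges to the period map uniformly on $B$. For all large $p$ it therefore realizes all binary sequences as in (C1).
\end{remark}

\section{Conclusion}
Under Assumption~\ref{ass:main}, the global convergence of nonlinearly preconditioned gradient flows extends to all periodic inputs only if the forced flow is nonexpansive in a fixed norm. This criterion yields sharp conditioning thresholds. For smooth isotropic clipping in dimension at least two it leaves only the quadratic costs, while all others admit chaos and coexisting stable responses. Our arguments give no explicit bound on the inputs, and the smallest amplitude that destroys entrainment remains to be determined. We also leave open when a nonexpansive but not strictly contractive flow entrains, as well as the cases of nonsmooth preconditioners and of reference functions whose domain is neither bounded nor full.

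\end{document}
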